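# Recycled Gradients Vanish Exactly in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo variational inference (Fujisawa and Sato, 2021) estimates the gradient once and afterwards only adds sampled differences to it. The estimator is unbiased, but its error never decays. We ask what this unbiasedness gives at the point that the optimizer returns. We show that, with randomized stopping, recycling finds in finite time a parameter at which the true gradient has expectation exactly zero. For smooth strongly convex objectives, this is compatible with full statistical efficiency. We determine the required number of gradient evaluations to second order, up to an absolute constant in the second term. No sampling-based algorithm improves this cost, even if it may be biased, and no algorithm without recycling attains the leading term in the worst case. Finally, we obtain exactly zero mean gradient for nonconvex objectives with quadratic growth.

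## 1. Introduction

Monte Carlo variational inference minimizes a free energy $\mathcal F(\lambda)$ using noisy gradients. With the reparameterization trick, one noise sample can be evaluated at two parameters, and the difference has small variance. Fujisawa and Sato (2021) used this to treat optimization steps as the levels of a multilevel Monte Carlo (MLMC) estimator, so that each gradient estimate recycles the previous one.

Their estimator is unbiased over the whole run, but it retains every past sampling error. The optimizer therefore settles at a random point that need not be stationary. This suggests a different goal. Can recycling produce, in finite time, an output $\hat\lambda$ with

$$\mathbb E[\nabla\mathcal F(\hat\lambda)]=0\qquad\text{and}\qquad \mathbb E\|\nabla\mathcal F(\hat\lambda)\|^2\le\delta^2,\tag{1}$$

and at what cost? The first condition says that the optimality equations hold exactly, on average, on a fresh sample. For empirical risk minimization with $n$ samples, they are known to hold up to $O(1/n)$ (Angelopoulos, 2026).

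We make four contributions.

- We give a recycling routine that shifts the true gradient by any prescribed vector, exactly in expectation (Lemma 1).
- For smooth $\mu$-strongly convex objectives and small $\delta$, we show that the minimax expected number of gradient evaluations for (1) is
$$\frac{\sigma^2}{\delta^2}+\Theta\!\left(\frac{\sigma\ell}{\mu^H\delta^{2-H}}\right).$$
Here $\sigma^2$ is the gradient variance at the optimum, $\ell$ and $H$ are the Hölder constant and exponent of the noise, and $\Theta$ hides only absolute constants (Theorems 1 and 2).
- We prove the lower bound even without the first condition in (1). We also prove that evaluating each sample only once forces a strictly larger leading constant (Theorem 2).
- For nonconvex objectives with quadratic growth, we achieve (1) with $O(\delta^{H-4})$ evaluations (Theorem 3).

Section 2 gives the setting and earlier work, and Sections 3 and 4 present and analyze the method. Examples and limitations follow in Sections 5 and 6. The proofs are in Appendix A.

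## 2. Background

We fix the computational model in Section 2.1, recall the recycled estimator in Section 2.2, and review related studies in Section 2.3.

### 2.1 Monte Carlo Variational Inference

For $\mathbf z=\mathcal T(\epsilon;\lambda)$ with $\lambda\in\mathbb R^d$, the free energy is $\mathcal F(\lambda)=\mathbb E[\log q(\mathbf z|\lambda)-\log p(\mathbf x,\mathbf z)]$. Differentiating the integrand gives the reparameterized gradient $g_\lambda(\epsilon)$, whose mean is $\nabla\mathcal F(\lambda)$. Our results apply to any objective with such an estimator. We write $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$.

**Definition 1 (Sampling-based algorithm).** Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. An algorithm, possibly randomized, adaptively chooses pairs $(\lambda,i)$ and observes $g_\lambda(\epsilon_i)$, until it stops with an output $\hat\lambda$. Its *cost* is the number of evaluations. It is *exact* if the first condition in (1) holds, and *$\delta$-accurate* if the second holds. It is *non-recycling* if it never repeats an index $i$.

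### 2.2 Multilevel Reparameterized Gradient

Fujisawa and Sato start from a minibatch gradient $v_0$ and iterate

$$\lambda_{t+1}=\lambda_t-\alpha_tv_t,\qquad v_{t+1}=v_t+\frac1{N_{t+1}}\sum_{i=1}^{N_{t+1}}\big[g_{\lambda_{t+1}}(\epsilon_i)-g_{\lambda_t}(\epsilon_i)\big]\tag{2}$$

with fresh samples. Following Giles (2008), they show that the best sample size is proportional to the standard deviation of one difference.

The error $v_t-\nabla\mathcal F(\lambda_t)$ is a martingale, so its variance cannot decrease. The vanishing variance in their Lemma 3 is conditional on the past, and given the past $v_t$ is biased. Hence the gradient norm need not tend to zero, contrary to the conclusion drawn from their Theorem 3. For example, if $g_\lambda(\epsilon)=\lambda+\epsilon$ with centered $\epsilon$, the iterates converge to minus the mean of the first batch. The limiting gradient is then random, but it has expectation zero.

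### 2.3 Other Related Studies

**Recursive gradients:** Recursion (2) is the inner loop of SARAH. Nguyen et al. (2017) noted that $\mathbb Ev_t=\mathbb E\nabla\mathcal F(\lambda_t)$ and proved geometric decay of $v_t$ under strong convexity. Together these facts give zero mean gradient in the limit. The persistent error is discussed by Fareed and Lodhi (2026). With restarts, the recursion has nonconvex cost $O(\delta^{-3})$ (Fang et al., 2018), which is optimal without a growth condition (Arjevani et al., 2023).

**Mean gradients:** The stationary law of constant-step stochastic gradient descent has zero mean gradient (Dieuleveut et al., 2020). Angelopoulos et al. (2025) control time-averaged gradients by a telescoping identity, which we use in Theorem 3. Angelopoulos (2026) also obtains one-sided control of the mean gradient by a conservative adjustment.

**Debiasing:** Russian roulette is a classical device. It underlies randomized MLMC (McLeish, 2011; Rhee and Glynn, 2015), which has been used to remove or reduce the bias of the *parameter* (Blanchet et al., 2019; Asi et al., 2021). That goal coincides with exactness when the gradient is affine. In the least-squares case, Kahalé (2024) obtains an unbiased estimator with risk of the optimal order.

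**Efficiency:** Under Hessian regularity, averaging attains the optimal leading constant (Polyak and Juditsky, 1992), and streaming SVRG approaches it (Frostig et al., 2015). Jiang and Pananjady (2026) give finite-sample instance optimality up to logarithms. The closest method is ROOT-SGD (Li et al., 2022), whose equal weighting of past samples we borrow. It has the optimal constant per *sample*, with remainder $O(n^{-3/2})$ under a Lipschitz Hessian, but it evaluates each sample twice. We know of no earlier lower bound for the second term of the evaluation count.

| Method | Exact in finite time | Cost of $\delta$-accuracy |
|---|---|---|
| Averaging, regular Hessian | no | $(1+o(1))\sigma^2/\delta^2$ |
| ROOT-SGD | no | $(2+o(1))\sigma^2/\delta^2$ |
| Kahalé (2024), least squares | yes | $O(\delta^{-2})$ |
| **This work** | yes | $\sigma^2/\delta^2+\Theta(\delta^{H-2})$ |

*Table 1: Results for strongly convex objectives.*

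## 3. Exact Multilevel Monte Carlo Variational Inference

We explain the mechanism in Section 3.1 and derive the algorithms in Section 3.2.

### 3.1 Key Idea

If $v_t$ reaches zero exactly, the true gradient equals the martingale $\nabla\mathcal F(\lambda_t)-v_t$, whose mean is known. Stopping when $v_t$ is merely small would leave a bias. We therefore apply Russian roulette to $v_t$ itself.

Put $\mathrm{RR}_r(w)=w$ if $\|w\|\ge r$. Otherwise, let $\mathrm{RR}_r(w)$ be $rw/\|w\|$ with probability $\|w\|/r$, and $0$ with the remaining probability. This preserves $w$ in expectation, so the martingale survives. It also preserves $\|w\|$ in expectation, so the contraction of (2) survives. The output is an actual iterate and is never reweighted, which allows $\nabla\mathcal F$ to be nonlinear.

### 3.2 Derivation

All constants below are positive and known, and $\kappa=L/\mu$.

**Assumption 1 (Hölder noise).** For some $H\in(0,1]$ and all $\lambda,\lambda'$,
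$$\mathbb V[g_\lambda(\epsilon)-g_{\lambda'}(\epsilon)]\le\ell^2\|\lambda-\lambda'\|^{2H}.$$

We combine it with one of the next two assumptions.

**Assumption 2 (Strongly convex case).** $\mathcal F=f+\psi$ on an open convex set $\Lambda$, where:

- $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^d$, and $\mu<L$;
- $\psi$ is known, convex and differentiable, and $\lambda\mapsto L\lambda+\nabla\psi(\lambda)$ maps $\Lambda$ onto $\mathbb R^d$;
- $\mathcal F$ has a minimizer $\lambda^*\in\Lambda$ with $\mathbb V[g_{\lambda^*}]\le\sigma^2$, and $\|\nabla\mathcal F(\lambda_{\rm init})\|\le G$.

The term $\psi$ accommodates the entropy, which is not globally smooth. No Hessian is assumed to exist.

**Assumption 3 (Nonconvex case).** $\psi=0$, $\nabla\mathcal F$ is $L$-Lipschitz on $\mathbb R^d$, and $\mathbb V[g_0]\le\sigma^2$. After adding a constant, $\mathcal F(\lambda)\ge\frac\mu2\|\lambda\|^2$ and $\mathcal F(0)\le\Delta$. (This forces $\mu\le L$.)

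Let $D_B(\lambda,\lambda')$ be the average of $\lceil B\|\lambda'-\lambda\|^H\rceil$ fresh differences $g_{\lambda'}(\epsilon)-g_\lambda(\epsilon)$, or $0$ if $\lambda=\lambda'$. This is the allocation of Fujisawa and Sato, applied to the bound in Assumption 1. It satisfies

$$\mathbb V[D_B]\le\ell^2\|\lambda'-\lambda\|^H/B,\qquad \text{cost}\le2B\|\lambda'-\lambda\|^H+2.\tag{3}$$

Set $r_B=(4\kappa^2\ell^2L^{-H}/B)^{1/(2-H)}$.

> **Algorithm 1:** $\mathrm{Recycle}(\lambda,w,B,r)$, where $r\ge r_B$ and by default $r=r_B$.
>
> 1. Set $\lambda_0=\lambda$, $v_0=\mathrm{RR}_r(w)$ and $t=0$.
> 2. If $v_t=0$, return $\lambda_t$.
> 3. Solve $L(\lambda_{t+1}-\lambda_t)+\nabla\psi(\lambda_{t+1})-\nabla\psi(\lambda_t)=-v_t$ for $\lambda_{t+1}$.
> 4. Set $v_{t+1}=\mathrm{RR}_r\big(v_t+D_B(\lambda_t,\lambda_{t+1})\big)$, increase $t$, and go to line 2.

For $\psi=0$, this is (2) with learning rate $1/L$ and a roulette step.

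**Lemma 1 (Exact gradient shift).** *Suppose that Assumption 1 and either Assumption 2 or 3 hold, and put $u=\nabla\mathcal F(\lambda)-w$. Algorithm 1 stops almost surely, and its output $\lambda^+$ satisfies*
$$\nabla\mathcal F(\lambda^+)=u+\zeta,\qquad\mathbb E\zeta=0.$$

*(a) Under Assumption 2, with $C$ depending only on $\mu,L,\ell,H$,*
$$\mathbb E\|\zeta\|^2\le C\|w\|^H/B+r^2,\qquad \mathbb E[\mathrm{cost}]\le C\big(B\|w\|^H+1+\log(1+\|w\|/r)\big).$$

*(b) Under Assumption 3, with $\nu=\ell^2L^{-H}r^{H-2}/B$ and $\Omega=6L\mathcal F(\lambda)+3\kappa(\|u\|^2+r^2)$,*
$$\mathbb E\|\zeta\|^2\le\nu\Omega+2r\|w\|,\qquad \mathbb E[\mathrm{cost}]\le2(BL^{-H}r^{H-2}+r^{-2})\Omega.$$

*Proof.* Appendix A.1. ∎

Taking $w$ to be a minibatch gradient at $\lambda$ already gives an exact algorithm. For efficiency, we draw $n$ base samples in doubling stages. Put $K=\lceil\log_2n\rceil$, $n_k=\lceil n2^{k-K}\rceil$ for $0\le k\le K$, and $n_{-1}=0$. Let $m_k=n_k-n_{k-1}$ and $B_k=\ell n_k/\sigma$.

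> **Algorithm 2:** Exact multilevel Monte Carlo variational inference.
>
> Start from $\lambda=\lambda_{\rm init}$. For $k=0,\dots,K$, using fresh samples in each line:
>
> 1. $w=n_k^{-1}\sum_{i=1}^{m_k}g_\lambda(\epsilon_i)$.
> 2. $\lambda'=\mathrm{Recycle}(\lambda,w,n_k^{1-H/4})$.
> 3. $w'=w+D_{B_k}(\lambda,\lambda')$.
> 4. $\lambda\leftarrow\mathrm{Recycle}(\lambda',w',B_k)$.
>
> Return $\hat\lambda=\lambda$.

Line 2 locates the next point cheaply. Line 3 measures the whole move as one level, and line 4 removes the small remainder.

## 4. Theoretical Analyses

We bound the cost of Algorithm 2, show that it is optimal, and then drop convexity. Thresholds for "small $\delta$" may depend on the constants in the assumptions, but not on $d$.

### 4.1 Convergence Analysis

**Theorem 1 (Exactness with full efficiency).** *Under Assumptions 1 and 2, Algorithm 2 is exact for every $n$. For small $\delta$ and a suitable $n$, it is $\delta$-accurate with*
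$$\mathbb E[\mathrm{cost}]\le\frac{\sigma^2}{\delta^2}+17\,\frac{\sigma\ell}{\mu^H\delta^{2-H}}.$$
*If $\mathcal F$ has a Hessian $A$ at $\lambda^*$, then as $n\to\infty$,*
$$\sqrt n(\hat\lambda-\lambda^*)\Rightarrow\mathcal N\big(0,A^{-1}\mathrm{Cov}(g_{\lambda^*})A^{-1}\big).$$

*Proof.* Appendix A.2. ∎

The limit law is that of the empirical minimizer on $n$ samples. Only a fraction $O(\delta^H)$ of the expected work is spent on differences.

### 4.2 Lower Bound Analysis

**Theorem 2 (Optimality, and necessity of recycling).** *Fix $d$ and the constants in Assumptions 1 and 2, with $\psi=0$. For small $\delta$, any algorithm that is $\delta$-accurate on all such problems has, on one of them,*
$$\mathbb E[\mathrm{cost}]\ge\frac{\sigma^2}{\delta^2}+e^{-10}\,\frac{\sigma\ell}{\mu^H\delta^{2-H}}.$$
*If it is non-recycling, its worst-case expected cost is at least $(1+c_0)\sigma^2/\delta^2$, where $c_0>0$ depends only on $\kappa$.*

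*Proof.* Appendix A.4. ∎

Intuitively, an efficient method must give full weight to its early samples. These were evaluated before the optimum was known accurately, so their information has to be carried to the final point. A scalar model makes this precise. Let

$$g_x=x-\langle\varphi(x),Y\rangle,\qquad\varphi(x)=(1,\cos\omega x,\sin\omega x),\qquad Y\sim\mathcal N\big(\vartheta,\mathrm{diag}(1-s^2,s^2,s^2)\big).\tag{4}$$

The true gradient is $h(x)=x-\langle\varphi(x),\vartheta\rangle$, and every evaluation has variance one.

**Lemma 2 (Three-parameter lower bound).** *Let $0<s\le1/10$, $A>0$, $0<\rho\le\delta/4$ and $\omega^2=e^{-7}/(2\delta^2)$. If an algorithm is $\delta$-accurate in (4) for all $\vartheta\in[-A,A]\times[-\rho,\rho]^2$, its worst-case expected cost is at least*
$$\frac{1+e^{-7}s/4}{\delta^2}-\frac{2\pi^2}{A^2}-\frac{\pi^2s^2}{4\rho^2}.$$
*If it is also exact for all these $\vartheta$, the last term can be omitted.*

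*Proof.* Appendix A.3. ∎

**Remark 1.** For exact algorithms, $\rho$ may be arbitrarily small, so the second term persists arbitrarily close to quadratic objectives. There it is caused by exactness alone. Indeed, averaging $n$ copies of $-g_0$ gives root mean square gradient at most $n^{-1/2}+3\rho$. For small enough $\rho$, an inexact method thus needs at most $\delta^{-2}+2$ evaluations.

**Remark 2.** Random stopping cannot be avoided. Take $H=1$ and $g_\lambda=a\lambda-b$, where $a=\mu+\eta$ with probability $p$ and $a=\mu$ otherwise, with small $b,\eta>0$. Under a deterministic bound on the cost, $\mathbb E\hat\lambda$ is a polynomial in $p\in(0,1)$. Exactness would require it to equal $b/(\mu+p\eta)$.

### 4.3 Nonconvex Analysis

**Theorem 3 (Exactness without convexity).** *Under Assumptions 1 and 3, for small $\delta$, there is an exact $\delta$-accurate algorithm with expected cost $O(\delta^{H-4})$. Exactness comes from one final call to Algorithm 1, with expected cost $O(\delta^{-2})$. The implied constants depend only on those in the assumptions.*

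*Proof.* Appendix A.5. ∎

For $H=1$, this is the rate of Fang et al. (2018), and exactness adds only a lower-order cost.

## 5. Examples

We verify the assumptions in three settings. We report no numerical experiments.

**Gaussian variational inference:** Let $U=-\log p(\mathbf x,\cdot)$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^D$. Take $\mathbf z=\mathbf m+V\epsilon$ with standard Gaussian $\epsilon$ and $V$ triangular with positive diagonal. Then $f=\mathbb EU(\mathbf z)$ and $\psi=-\sum_j\log V_{jj}$, up to a constant.

Since $\mathbb E\|\mathbf m+V\epsilon\|^2=\|\lambda\|^2$, the function $f$ inherits $\mu$ and $L$ (Domke, 2020). Since $\mathbb E[(1+\|\epsilon\|^2)\|\mathbf m+V\epsilon\|^2]\le(D+3)\|\lambda\|^2$, Assumption 1 holds with $H=1$ and $\ell^2=(D+3)L^2$ (cf. Domke, 2019). By Theorem 1, a draw from the fitted approximation satisfies $\mathbb E\nabla U(\mathbf z)=0$ exactly, as a posterior draw does.

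**Likelihoods with kinks:** Fix an invertible $V$, and let $U$ be a strongly convex quadratic plus $\sum_j|a_j^\top\mathbf z-y_j|$. Gaussian averaging makes $\mathcal F$ smooth in $\mathbf m$. Each sign in the gradient changes with probability $O(\|\mathbf m-\mathbf m'\|)$, so Theorem 1 applies with $H=1/2$.

**Least squares:** Let $g_\lambda=a(a^\top\lambda-y)$, where $(a,y)$ has finite fourth moments and $\mathbb Eaa^\top\succ0$. The true gradient is affine. Algorithm 2 is therefore exactly unbiased for the population coefficient and has the same limit law as ordinary least squares, even under misspecification.

## 6. Conclusion

The unbiasedness of the recycled gradient can be transferred to the optimizer's output. In the strongly convex case, the resulting algorithm has the optimal leading cost and a second term that is optimal up to an absolute constant.

Three limitations remain. The algorithms use the problem constants, and exactness holds on average over runs. The constants $e^{-10}$ and $17$ are far apart, and we have not determined the sharp one. Finally, the lower bounds concern the general class of Assumptions 1 and 2 under Definition 1, so they do not restrict methods that design the samples, such as quasi-Monte Carlo.

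## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\tau$ be the first $t$ with $v_t=0$, and freeze the process afterwards. Put $d_t=\lambda_{t+1}-\lambda_t$. Monotonicity of $\nabla\psi$ gives $\|d_t\|\le\|v_t\|/L$.

Let $\xi_t$ be the sampling error of $D_B(\lambda_t,\lambda_{t+1})$, and let $\mathbb E_t$ condition on the history through $v_t$. Before stopping, $\|v_t\|\ge r\ge r_B$. With $\nu$ as in part (b), (3) gives

$$\mathbb E_t\|\xi_t\|^2\le\frac{\ell^2\|v_t\|^H}{BL^H}\le\nu\|v_t\|^2,\qquad\nu\le\frac1{4\kappa^2}.\tag{5}$$

A roulette with survival probability $p$ has variance $r^2p(1-p)$, which is at most $r^2$ times its stopping probability. The process stops at most once, so the expected roulette variances sum to at most $r^2$. Also, the first is at most $r\|w\|$, and the others sum to at most $r^2\mathbb P(v_0\ne0)\le r\|w\|$.

The process $M_t=\nabla\mathcal F(\lambda_t)-v_t$ equals $u$ minus the accumulated sampling and roulette errors. It is thus a martingale with mean $u$, and

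$$\mathbb E\|M_t-u\|^2\le\sum_j\mathbb E\|\xi_j\|^2+\min\{r^2,2r\|w\|\}.\tag{6}$$

We show below that the sum is finite and $\mathbb E\tau<\infty$. Then $M_t\to M_\tau=\nabla\mathcal F(\lambda^+)$ in $L^2$. Hence $\mathbb E\zeta=0$, and (6) bounds $\mathbb E\|\zeta\|^2$.

**(a)** Line 3 gives
$$v_t+\nabla\mathcal F(\lambda_{t+1})-\nabla\mathcal F(\lambda_t)=\nabla f(\lambda_{t+1})-\nabla f(\lambda_t)-Ld_t.$$
The gradient of $\frac L2\|\cdot\|^2-f$ is $(L-\mu)$-Lipschitz, so this vector has norm at most $(1-1/\kappa)\|v_t\|$. By (5), $\mathbb E_t\|\xi_t\|\le\|v_t\|/(2\kappa)$. Roulette preserves the expected norm, and therefore
$$\mathbb E\|v_t\|\le e^{-t/(2\kappa)}\|w\|.$$

Jensen's inequality gives $\sum_t\mathbb E\|v_t\|^H\le C\|w\|^H$. Markov's inequality gives
$$\mathbb E\tau\le\sum_{t\ge0}\min\{1,e^{-t/(2\kappa)}\|w\|/r\}\le C\big(1+\log(1+\|w\|/r)\big).$$
Both claims follow from (3), (5) and (6).

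**(b)** By induction, $\lambda_t$ and $v_t$ are square integrable. Define
$$W(\lambda,u)=\mathcal F(\lambda)-\langle u,\lambda\rangle+\frac{\|u\|^2}{2\mu}.$$
Quadratic growth gives $0\le W\le2\mathcal F(\lambda)+\|u\|^2/\mu$.

Since $\nabla_\lambda W(\lambda_t,M_t)=v_t$, moving to $\lambda_{t+1}$ lowers $W$ by at least $\|v_t\|^2/(2L)$. The point $\lambda_{t+1}$ is fixed before the next martingale increment is drawn. That increment therefore raises $\mathbb EW$ by its variance divided by $2\mu$. Using $\nu/(2\mu)\le1/(8L)$ and summing, we obtain
$$\frac3{8L}\sum_t\mathbb E\|v_t\|^2\le W(\lambda,u)+\frac{r^2}{2\mu}.$$

Thus $\sum_t\mathbb E\|v_t\|^2\le\Omega$ and $\mathbb E\tau\le\Omega/r^2$. The variance bound follows from (5) and (6). By (3), step $t$ costs at most $2(BL^{-H}r^{H-2}+r^{-2})\|v_t\|^2$, which gives the cost bound. ∎

### A.2 Proof of Theorem 1

Constants $C$ depend only on those in the assumptions. Note that $2^{k-1}<n_k\le2^k$, and that $m_k\le n_k/2\le n_{k-1}$ for $k\ge1$.

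**Exactness.** Let $h_k$ be the true gradient after stage $k$, with $h_{-1}=\nabla\mathcal F(\lambda_{\rm init})$. Within stage $k$, let $\Xi$ be the sum of the $m_k$ sampling errors in line 1. Let $\zeta'$, $\xi$ and $\zeta''$ be the errors in lines 2, 3 and 4. Lemma 1 gives
$$\nabla\mathcal F(\lambda')=h_{k-1}-w+\zeta',\qquad w'=\zeta'+\xi,\qquad h_k=h_{k-1}-w-\xi+\zeta''.$$
Since $n_kw=m_kh_{k-1}+\Xi$,

$$n_kh_k=n_{k-1}h_{k-1}-\Xi-n_k\xi+n_k\zeta''.\tag{7}$$

The last three terms are successive martingale differences, square integrable by the bounds below. As $n_{-1}=0$, we get $\mathbb Eh_K=0$.

**A first variance bound.** Put $z_k=n_k\mathbb E\|h_k\|^2$. In stage 0, $\mathbb E\|w\|^2\le G^2+(\sigma+\ell(G/\mu)^H)^2$. By Lemma 1(a), strong convexity and (3), both $z_0$ and the expected cost of this stage are at most $C$.

For $k\ge1$, write $N=n_k$, $Z=1+z_{k-1}$ and $s_k^2=\mathbb E\|\Xi\|^2/m_k$. Strong convexity, Assumption 1 and Jensen's inequality give

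$$s_k\le\sigma+\ell\Big(\frac{2z_{k-1}}{\mu^2N}\Big)^{H/2},\qquad\mathbb E\|w\|^2\le\frac{z_{k-1}+s_k^2}{2N},\qquad\mu\|\lambda'-\lambda\|\le\|\zeta'-w\|.\tag{8}$$

The squared roulette thresholds in lines 2 and 4 are at most $CN^{-1-H/4}$ and $CN^{-1-H/2-H^2/4}$. Applying Lemma 1(a), then (3), then Lemma 1(a) again, we obtain

$$\begin{aligned}
\mathbb E\|\zeta'\|^2&\le CZN^{-1-H/4},\\
\mathbb E\|\xi\|^2&\le\frac{\sigma\ell}N\,\mathbb E\|\lambda'-\lambda\|^H\le CZN^{-1-H/2},\\
\mathbb E\|w'\|^2&\le CZN^{-1-H/4},\\
\mathbb E\|\zeta''\|^2&\le CZN^{-1-H/2-H^2/8}.
\end{aligned}\tag{9}$$

Orthogonality in (7) now yields

$$n_kz_k-n_{k-1}z_{k-1}=m_ks_k^2+N^2\mathbb E\|\xi\|^2+N^2\mathbb E\|\zeta''\|^2\le m_k\sigma^2+CZN^{1-H/2}.\tag{10}$$

Hence $1+\max\{z_k,\sigma^2\}$ grows by a factor of at most $1+Cn_k^{-H/2}$ per stage. These factors have a bounded product, so $z_k\le C$. Summing (10) then gives $z_k\le\sigma^2+Cn_k^{-H/2}$.

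**The second term.** Define
$$\chi(N)=\frac\ell\sigma\Big(\frac\sigma{\mu\sqrt N}\Big)^H.$$
As $k\to\infty$, uniformly in $n$ and in the problem, (8) and (9) give
$$m_k(s_k^2-\sigma^2)\le(\sqrt2+o(1))\sigma^2N\chi(N),\qquad\ell\,\mathbb E\|\lambda'-\lambda\|^H\le(1+o(1))\sigma\chi(N).$$
The increment in (10) is therefore at most $m_k\sigma^2+(1+\sqrt2+o(1))\sigma^2N\chi(N)$.

Line 3 has expected cost at most $(2+o(1))N\chi(N)$. Lines 2 and 4 together cost at most
$$C\big(N^{1-3H/4}+N^{1-H/2-H^2/8}+\log N\big)=o(N\chi(N)).$$
Since $1-H/2\ge1/2$, we have $\sum_kn_k\chi(n_k)\le(2+\sqrt2+o(1))n\chi(n)$. For large $n$, it follows that
$$\mathbb E\|h_K\|^2\le\frac{\sigma^2}n(1+9\chi(n)),\qquad\mathbb E[\mathrm{cost}]\le n(1+7\chi(n)).$$

Put $\chi_\delta=\chi(\sigma^2/\delta^2)=(\ell/\sigma)(\delta/\mu)^H$ and choose $n=\lceil(1+9\chi_\delta)\sigma^2/\delta^2\rceil$. For small $\delta$, this gives $\delta$-accuracy at expected cost at most $(1+17\chi_\delta)\sigma^2/\delta^2$.

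**The limit law.** Let $\epsilon_1,\dots,\epsilon_n$ be all the samples used in line 1. By (7), (9) and Assumption 1,
$$\mathbb E\Big\|nh_K+\sum_{i=1}^ng_{\lambda^*}(\epsilon_i)\Big\|^2\le C\sum_kn_k^{1-H/2}=o(n).$$
So $\sqrt n\,h_K\Rightarrow\mathcal N(0,\mathrm{Cov}(g_{\lambda^*}))$. Strong convexity makes $\sqrt n(\hat\lambda-\lambda^*)$ tight, and hence $h_K=A(\hat\lambda-\lambda^*)+o_P(n^{-1/2})$. ∎

### A.3 Proof of Lemma 2

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), along a direction that depends on the parameter.

Write $\vartheta=(\theta,a,b)$. Give $\theta$ the density $A^{-1}\cos^2(\pi\theta/(2A))$ on $[-A,A]$, whose Fisher information is $J=\pi^2/A^2$. Independently, give $a$ and $b$ the same density with $\rho$ in place of $A$. Call the product density $p_0$. All expectations include this prior.

Let $x_t$ be the query points, $i_t$ the sample indices, $\tau$ the cost and $X$ the output. We may assume $\mathbb E\tau<\infty$. Since $|X-\theta|\le|h(X)|+\sqrt2\rho$,

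$$\mathbb E(X-\theta)^2\le2\delta^2.\tag{11}$$

**Step 1: Information per evaluation.** For $c\in\{0,s/2\}$, put
$$u=(1-c,\ c\cos\omega\theta,\ c\sin\omega\theta),\qquad\gamma(x)=1-\cos\omega(x-\theta).$$
Then $\langle\varphi(x),u\rangle=1-c\gamma(x)\in[0.9,1]$.

Let $\Gamma=\mathrm{diag}(\sqrt{1-s^2},s,s)$ and $Z_i=\Gamma^{-1}Y_i$. Query $t$ reveals the component of $Z_{i_t}$ along the unit vector $\Gamma\varphi(x_t)$. Orthonormalize this vector against the earlier directions of the same sample, and call the result $e_t$. Set $e_t=0$ if there is no new direction or if $t>\tau$.

Given $\vartheta$ and the past, each new component is Gaussian with mean $\langle e_t,\Gamma^{-1}\vartheta\rangle$ and variance one. The derivative along $u$ of the log-likelihood of the first $t$ observations is therefore
$$S_t=\sum_{j\le t}\langle e_j,\Gamma^{-1}u\rangle\,\langle e_j,Z_{i_j}-\Gamma^{-1}\vartheta\rangle.$$
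Given $\vartheta$, this is a martingale, and $\mathbb ES_t^2=\mathbb E\sum_{j\le t}\langle e_j,\Gamma^{-1}u\rangle^2$.

A sample evaluated once, at $x$, contributes $(1-c\gamma(x))^2$ to the last sum. By Bessel's inequality, a sample evaluated at least twice contributes at most
$$\|\Gamma^{-1}u\|^2\le\tfrac{100}{99}+\tfrac14<2(0.9)^2.$$
In both cases the contribution is at most the sum of $(1-c\gamma(x))^2$ over that sample's evaluations. Thus

$$\mathbb ES_t^2\le\mathbb E\sum_{j\le\min(t,\tau)}\big(1-\tfrac32c\gamma(x_j)\big).\tag{12}$$

Put $R=\langle u,\nabla\log p_0\rangle$. Then $\mathbb E[S_tR]=0$ and $\mathbb ER^2\le J+\pi^2c^2/\rho^2$. The field $u$ has zero divergence in $\vartheta$, and $p_0$ vanishes on the boundary. Integration by parts gives

$$\mathbb E\langle u,\nabla_\vartheta\Psi\rangle=-\mathbb E[\Psi\,(S_t+R)].\tag{13}$$

Here $\Psi$ is any bounded function of $\vartheta$, the algorithm's random seed and the first $t$ observations, with bounded continuous $\vartheta$-gradient. When $\Psi$ involves $X$ below, we first restrict to bounded $|X|$ and then remove the restriction using (11).

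**Step 2: Early queries are far from $\theta$.** Take $c=0$ and $y_t=t-1+J$, so that $\mathbb E(S_{t-1}+R)^2\le y_t$. Define
$$p_t=\mathbb P(\tau\ge t),\qquad\gamma_t=\mathbb E[\gamma(x_t)\mathbf 1\{\tau\ge t\}].$$

Apply (13) at time $t-1$ to $\Psi=(X-\theta)\mathbf 1\{\tau<t\}$. Cauchy–Schwarz and (11) give
$$1-p_t\le\sqrt{2\delta^2y_t}.$$
Next apply it to $\Psi=\sin(\omega(x_t-\theta))\mathbf 1\{\tau\ge t\}$, in the spirit of the characteristic-function bounds of Zhang (2007). Since $\sin^2\le2(1-\cos)$,
$$\omega(p_t-\gamma_t)\le\sqrt{2\gamma_ty_t}.$$
These imply
$$\gamma_t\ge\frac{\omega^2p_t^2}{2(y_t+\omega^2)}\ge\frac{\omega^2\big(1-\sqrt{2\delta^2y_t}\big)_+^2}{2(y_t+\omega^2)}.$$
The first inequality follows by squaring when $\gamma_t\le p_t$, and is immediate otherwise.

The last expression is nonincreasing in $y_t$ and at most $1/2$. Comparing its sum with an integral and substituting $z=2\delta^2y$ gives

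$$\sum_{t\ge1}\gamma_t\ge\frac{\omega^2}2\int_0^1\frac{(1-\sqrt z)^2}{z+e^{-7}}\,dz-\frac J2\ge2\omega^2-\frac J2.\tag{14}$$

Here we used $\int_0^1(z+e^{-7})^{-1}dz\ge7$ and $\int_0^1(2\sqrt z-z)z^{-1}dz=3$.

**Step 3: The output is close to $\theta$.** Take $c=s/2$. By (12), $S_t$ converges in $L^2$ to a limit $S_\infty$. Apply (13) to $\Psi=h(X)\mathbf 1\{\tau\le t\}$ and let $t\to\infty$:
$$1-c\,\mathbb E\gamma(X)=\mathbb E[h(X)(S_\infty+R)].$$
By (11), $\mathbb E\gamma(X)\le\omega^2\delta^2$. Cauchy–Schwarz, (12) and (14) then give
$$\delta^{-2}-2c\omega^2\le\mathbb ES_\infty^2+\mathbb ER^2\le\mathbb E\tau-3c\omega^2+J+\mathbb ER^2.$$

Since $c\omega^2=e^{-7}s/(4\delta^2)$, the stated bound follows. If the algorithm is exact, then $\mathbb E[h(X)R]=0$, because $R$ depends only on $\vartheta$. The term $\mathbb ER^2$ then disappears. ∎

### A.4 Proof of Theorem 2

It suffices to take $d=1$ and $\lambda_{\rm init}=0$, since noiseless quadratic coordinates can be appended. Put $\bar\mu=\min\{2\mu,(\mu+L)/2\}$. Choose $\rho_0\in(0,1/4]$, depending only on $\kappa$, with $\bar\mu(1\pm\rho_0)\in[\mu,L]$.

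Use the gradient $\tilde g_\lambda=\sigma g_x$, where $x=\bar\mu\lambda/\sigma$ and $g_x$ is given by (4). We apply Lemma 2 with accuracy $\delta/\sigma$ and
$$A=G/(2\sigma),\qquad\rho=\rho_0\delta/\sigma,\qquad s=\chi_\delta/4.$$

For small $\delta$, we have $s\le1/10$ and $|\mathcal F'(0)|\le G$. The variance is $\sigma^2$ everywhere. The bound $|h'-1|\le\sqrt2\rho\omega\le\rho_0$ gives $\mathcal F''\in[\mu,L]$. Since $\omega\le\sigma/\delta$,
$$\mathbb V[\tilde g_\lambda-\tilde g_{\lambda'}]=4\sigma^2s^2\sin^2\frac{\omega(x-x')}2\le4\sigma^2s^2\Big(\frac{\bar\mu|\lambda-\lambda'|}\delta\Big)^{2H}\le\ell^2|\lambda-\lambda'|^{2H}.$$
Both assumptions therefore hold, and Lemma 2 gives the lower bound
$$\frac{\sigma^2}{\delta^2}\Big(1+\frac{e^{-7}}{16}\chi_\delta-O(\chi_\delta^2)\Big)-O(1).$$
As $e^{-7}/16>e^{-10}$, the first claim follows.

For a non-recycling algorithm, each observation in (4) is conditionally $\mathcal N(h(x),1)$, whatever $s$ is. Run the algorithm on the problems with $s=0$, which satisfy Assumption 1. Its accuracy and cost are the same as for $s_0=e^{-7}\rho_0^2/(2\pi^2)$. Lemma 2 with $s=s_0$ gives the lower bound $(1+e^{-7}s_0/8)\sigma^2/\delta^2-O(1)$. ∎

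### A.5 Proof of Theorem 3

It suffices to reach accuracy $O(\delta)$ and rescale $\delta$. Assume $\delta^2\le\min\{1,L\Delta\}$, and put
$$T=\lceil L\Delta/\delta^2\rceil,\qquad q=\lceil\delta^{-H}\rceil,\qquad R^2=4\Delta/\mu.$$

**The restarted recursion.** As in Fang et al. (2018), we refresh the estimator periodically. Run $\lambda_{t+1}=\lambda_t-v_t/L$ from $\lambda_0=0$ for $t<T$. If $q$ divides $t$, let $v_t$ be the average of $\lceil2(\sigma+\ell R^H)^2/\delta^2\rceil$ fresh gradients at $\lambda_t$. Otherwise set
$$v_t=v_{t-1}+D_B(\lambda_{t-1},\lambda_t),\qquad B=2q\ell^2\|\lambda_t-\lambda_{t-1}\|^H/\delta^2.$$

The error $e_t=v_t-\nabla\mathcal F(\lambda_t)$ has mean zero, and smoothness gives

$$\mathcal F(\lambda_{t+1})\le\mathcal F(\lambda_t)+\frac{\|e_t\|^2-\|\nabla\mathcal F(\lambda_t)\|^2}{2L}.\tag{15}$$

We claim that $\mathbb E\|e_t\|^2\le\delta^2$ for $t<T$. If this holds before time $t\le T$, then (15) gives $\mathbb E\mathcal F(\lambda_t)\le2\Delta$, and so $\mathbb E\|\lambda_t\|^2\le R^2$. Every restart up to time $t$ thus has mean squared error at most $\delta^2/2$. Each of the at most $q-1$ later differences adds at most $\delta^2/(2q)$. The claim follows by induction.

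Let $I$ be independent and uniform on $\{0,\dots,T-1\}$. Summing (15) gives $\mathbb E\|\nabla\mathcal F(\lambda_I)\|^2\le3\delta^2$, and hence $\mathbb E\|v_I\|^2\le8\delta^2$. By (3) and Jensen's inequality, the expected cost so far is
$$O\big((T/q+1)\delta^{-2}+T(1+q\delta^{2H-2})\big)=O(\delta^{H-4}).$$

**The exact correction.** Put
$$w=\frac1T\sum_{t<T}v_t=-\frac{L\lambda_T}T.$$
Then $\mathbb Ew=\mathbb E\nabla\mathcal F(\lambda_I)$ and $\mathbb E\|w\|^2=O(\delta^4)$. Return $\mathrm{Recycle}(\lambda_I,w,\delta^{-2},1)$. The threshold $r=1$ is admissible for small $\delta$.

Apply Lemma 1(b) conditionally on the first phase. The vector $u=\nabla\mathcal F(\lambda_I)-w$ has mean zero and second moment $O(\delta^2)$. Moreover, $\mathbb E\Omega=O(1)$, $\nu=O(\delta^2)$ and $\mathbb E\|w\|=O(\delta^2)$. The output is therefore exact, its mean squared gradient is $O(\delta^2)$, and the call has expected cost $O(\delta^{-2})$. ∎

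## References

- A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
- A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv preprint, 2025.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
- A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- J. Domke. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.
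- J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- K. Fareed and A. Lodhi. Variance reduction note 9: The convergence of SARAH. arXiv:2612.12691, 2026.
- R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
- M. Fujisawa and I. Sato. Multilevel Monte Carlo variational inference. *JMLR*, 22, 2021.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
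- N. Kahalé. Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623, 2024.
- C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
- L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- Z. Zhang. Inequalities for characteristic functions involving Fisher information. *Comptes Rendus Mathématique*, 2007.
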